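# A Short Proof of the Maximal Resilience of Flow-Monotone Backward Propagation Routing on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Savla, Como and Dahleh introduced a model of cascading failures in flow networks, together with a backward propagation algorithm (BPA) for designing distributed routing policies. Their main theorem says that, on a tree with out-degrees at most three, a flow-monotone BPA routing policy has the largest possible margin of resilience, and that the algorithm computes this margin. We give a short, self-contained proof. The lower bound comes from a subtree that never fails, obtained by taking a minimal set of links at each node. The upper bound comes from an attack whose cost telescopes. The proof covers any out-degree if the policy is also link monotone, and its upper bound extends to flow-monotone policies on acyclic networks. The upper bound was originally stated for all distributed routing policies on all acyclic networks. A six-node example shows that this wider statement is false.

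## I. Introduction

When a link of a flow network fails, its load moves to other links, which may then fail in turn. The margin of resilience of a routing policy measures how much capacity an adversary must remove before such a cascade stops the delivery of flow.

Savla, Como and Dahleh [1] study this margin for policies that use only local information. Their Backward Propagation Algorithm produces a number $S^*$ and a routing policy. Their main theorem is that, on a tree with out-degrees at most three, this policy has margin $S^*$ whenever it is flow monotone, and no distributed routing policy has a larger margin. This is [1, Theorem 2] together with [1, Theorem 1] for the same networks. A recursive upper bound for trees appeared earlier in a continuous-time model [2], and [3] is a discrete-time precursor of [1]. The result is surveyed in [4]. We know of no proof other than the one in [1].

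That proof follows the cascade from one failure to the next. It rests on a four-part comparison lemma for the BPA functions, proved by double induction [1, Lemma 6]. It also reruns the algorithm on the damaged networks, and uses an inequality for simultaneous failures, monotonicity of the flows in time, and a case analysis on the number of active links [1, Lemmas 2–5].

This paper makes three contributions. First, it proves the main theorem without any of these tools. Apart from their definition and nonnegativity, the only fact used about the BPA functions is that a supremum over a smaller set is no larger. Second, the same proof gives the lower bound on trees of any out-degree, for BPA policies that are link and flow monotone, and the upper bound for flow-monotone policies on acyclic networks. Third, it corrects the scope of [1, Theorem 1], which asserts the upper bound for every distributed routing policy on every acyclic network. We do not prove that assertion, because it is false. The counterexample is not a tree and does not affect the main theorem.

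Several ideas are borrowed. Attacking one minimizing link at a time is the strategy of [1], and the choice between attacking a link and attacking its head node is already in [2]. That a self-sustaining subgraph survives a monotone cascade is familiar from $k$-cores; see [5, Lemma 1.2] for a general form. Our choice of a minimal set imitates the standard proof that a graph of large average degree has a subgraph of large minimum degree [6, Section 1.2].

Section II recalls the model, Section III states the results, Section IV gives the proofs, and Section V concludes. The counterexample is verified in the Appendix.

We use the following notation. A link $e$ has tail $\sigma_e$ and head $\tau_e$. The links leaving and entering a node $v$ form the sets $\mathcal E_v^+$ and $\mathcal E_v^-$. A link is *below* $v$ if its tail is $v$ or can be reached from $v$. Vectors are compared on their common coordinates, and $[x]^+=\max\{x,0\}$. We abbreviate $\mathcal J\setminus\{e\}$ to $\mathcal J\setminus e$.

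## II. Dynamical Model and Problem Formulation

The model is that of [1]. A *network* $\mathcal N=(\mathcal V,\mathcal E,C)$ is a finite acyclic directed multigraph with capacities $C_e>0$. Its nodes $0,\dots,n$ are numbered so that $\sigma_e<\tau_e$. The origin $0$ is the only node without incoming links, and it receives a constant inflow $\lambda>0$. The destination $n$ is the only node without outgoing links.

The network is a *tree* if every node other than $0$ and $n$ has exactly one incoming link. This is equivalent to [1, Assumption 2].

**Definition 1.** A (distributed) *routing policy* $\mathcal G$ assigns to each node $v\ne n$, nonempty set $\mathcal J\subseteq\mathcal E_v^+$ and inflow $\mu\ge0$ a vector $G^v(\mathcal J,\mu)\in\mathbb R_+^{\mathcal J}$ with sum $\mu$. It is required to be *link monotone*:
$$G^v(\mathcal J,\mu)\le G^v(\mathcal K,\mu)\qquad\text{for }\emptyset\ne\mathcal K\subseteq\mathcal J. \tag{1}$$
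It is *flow monotone* if $G^v(\mathcal J,\mu)$ is nondecreasing in $\mu$ for all $\mathcal J$ and all $v\notin\{0,n\}$.

The state at time $t$ consists of the active nodes $\mathcal V(t)\subseteq\mathcal V\setminus\{n\}$, the active links $\mathcal E(t)$, the flows $f(t)$ and the residual capacities $C(t)$. The destination never fails. Write $\mathcal E_v^\pm(t)=\mathcal E_v^\pm\cap\mathcal E(t)$. The inflows are $\lambda_0(t)=\lambda$ and $\lambda_v(t)=\sum_{e\in\mathcal E_v^-(t)}f_e(t)$ for $v\ne0$.

A *disturbance process* is a sequence $\delta(1),\delta(2),\ldots\in\mathbb R_+^{\mathcal E}$ whose total $\Delta=\sum_t\delta(t)$ satisfies $\Delta\le C$. The state evolves by
$$
\begin{aligned}
\mathcal E(t+1)&=\{e\in\mathcal E(t):\ f_e(t)<C_e(t),\ \tau_e\in\mathcal V(t)\cup\{n\}\},\\
\mathcal V(t+1)&=\{v\in\mathcal V(t):\ \mathcal E_v^+(t)\neq\emptyset\},\\
f_e(t+1)&=G^v_e\big(\mathcal E_v^+(t),\lambda_v(t)\big)\quad\text{for } e\in\mathcal E_v^+(t),\\
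C(t+1)&=C(t)-\delta(t+1),
\end{aligned}\tag{2}
$$
with $f_e(t+1)=0$ for $e\notin\mathcal E(t)$. Initially everything is active, $C(0)=C$, and $f_e(0)=G^v_e(\mathcal E_v^+,\lambda_v(0))$ for $e\in\mathcal E_v^+$. As in [1], the initial flow is assumed to satisfy $f_e(0)<C_e$.

### A. Problem Formulation

**Definition 2.** The dynamics is *transferring* if $\sum_{e\in\mathcal E_n^-}f_e(t)\to\lambda$. The *magnitude*, or cost, of $\delta$ is $\mathcal D(\delta)=\sum_e\Delta_e$. The *margin of resilience* $\mathcal R(\mathcal N,\lambda,\mathcal G)$ is the infimum of $\mathcal D(\delta)$ over the disturbance processes for which the dynamics is not transferring.

The problem is to find $\mathcal R^*(\mathcal N,\lambda)=\sup_{\mathcal G}\mathcal R(\mathcal N,\lambda,\mathcal G)$ and a policy attaining it. Such a policy is called *maximally resilient*.

## III. Main Results

The following observation is [1, Proposition 2]. We include a proof for completeness.

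**Proposition 1.** *Under any disturbance process, the active sets and the flows are eventually constant. The dynamics is transferring if and only if the origin never fails.*

### A. The Backward Propagation Algorithm

For $\mathcal J\subseteq\mathcal E_v^+$, a nonnegative vector $r$ and $\mu\ge0$, let
$$\mathcal X(\mathcal J,r,\mu)=\Big\{x\in\mathbb R_+^{\mathcal J}:\ r\le x\le C,\ \sum_{e\in\mathcal J}x_e=\mu\Big\}.$$
The algorithm of [1] starts from $S_n\equiv+\infty$. For $v=n-1,\dots,0$, links $e\in\mathcal E_v^+$, and sets $\mathcal J\subseteq\mathcal E_v^+$ of increasing size, it computes
$$S_e(\mu)=\min\big\{[C_e-\mu]^+,\ S_{\tau_e}(\mu)\big\},\tag{3}$$
$$S(\mathcal J,r,\mu)=\sup_{x\in\mathcal X(\mathcal J,r,\mu)}\ \min_{e\in\mathcal J}\big(S_e(x_e)+S(\mathcal J\setminus e,x,\mu)\big),\tag{4}$$
and then sets $S_v(\mu)=S(\mathcal E_v^+,\mathbf 0,\mu)$. Here $S(\mathcal J,r,\mu)=0$ if $\mathcal J$ or $\mathcal X(\mathcal J,r,\mu)$ is empty. The output is $S^*(\mathcal N,\lambda)=S_0(\lambda)$.

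All these quantities are nonnegative. Since $r$ enters (4) only through the feasible set,
$$r\le r'\quad\Longrightarrow\quad S(\mathcal J,r',\mu)\le S(\mathcal J,r,\mu).\tag{5}$$

### B. Upper bound on the margin of resilience

**Theorem 1.** *Let $\mathcal G$ be a routing policy on a network $\mathcal N$. Suppose that $\mathcal N$ is a tree or that $\mathcal G$ is flow monotone. Then some disturbance process with $\mathcal D(\delta)\le S^*(\mathcal N,\lambda)$ makes the dynamics non-transferring.*

In [1, Theorem 1] this is stated with neither of the two alternative hypotheses. They cannot both be dropped.

**Proposition 2.** *There are a six-node acyclic network with out-degrees at most three, an inflow $\lambda$, and a routing policy $\mathcal G$, continuous in the inflow, such that*
$$\mathcal R(\mathcal N,\lambda,\mathcal G)\ge14>\tfrac{55}{4}\ge S^*(\mathcal N,\lambda).$$

### C. BPA routing and lower bound on the margin of resilience

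**Definition 3.** A routing policy is a *BPA routing policy* if, for all $v\ne n$ and $\mu\ge0$:

1. the vector $r^*=G^v(\mathcal E_v^+,\mu)$ is a maximizer in (4) for $S(\mathcal E_v^+,\mathbf 0,\mu)$;
2. for $\emptyset\ne\mathcal J\subsetneq\mathcal E_v^+$, the vector $G^v(\mathcal J,\mu)$ is a maximizer in (4) for $S(\mathcal J,r^*,\mu)$.

Each condition applies only when the corresponding feasible set is nonempty.

**Theorem 2.** *Let $\mathcal N$ be a tree and $\mathcal G$ a flow-monotone BPA routing policy. Then the dynamics is transferring whenever $\mathcal D(\delta)<S^*(\mathcal N,\lambda)$.*

There is no restriction on the out-degrees, but link monotonicity is part of Definition 1. For out-degrees at most three, which is the setting of [1, Theorem 2], it need not be assumed (Remark 1 below).

Theorems 1 and 2 immediately give the main theorem of [1].

**Corollary 1.** *On a tree, every flow-monotone BPA routing policy $\mathcal G$ is maximally resilient among all routing policies, flow monotone or not, and*
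$$\mathcal R(\mathcal N,\lambda,\mathcal G)=\mathcal R^*(\mathcal N,\lambda)=S^*(\mathcal N,\lambda).$$

## IV. Proofs of the Main Results

### A. Proof of Proposition 1

The active sets are finite and can only shrink, so they are eventually constant. By (2), the flows leaving the nodes $0,1,\dots,n-1$ then become constant in that order.

In the limit, outflow equals inflow at each active node, and each active link joins an active node to an active node or to $n$. Add these conservation equations. The flow into $n$ is $\lambda$ if the origin is active, and $0$ otherwise. ∎

### B. Proof of Theorem 1

A state is *at rest* if (2) with zero disturbance leaves it unchanged. The initial state is at rest. The adversary waits for rest after each capacity reduction, which takes finite time by Proposition 1. Only states at rest are considered in this subsection. In such a state, $f_e<C_e(t)\le C_e$ on every active link.

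A directed path $P$ from the origin, possibly of length zero, is *live* if the origin and all links of $P$ are active. If a live path ends at $v\ne n$, then $v$ is active and has an active outgoing link. Define the *load* of a live path by
$$\varphi(\emptyset)=\lambda,\qquad \varphi(Pe)=G^v_e\big(\mathcal E_v^+(t),\varphi(P)\big),$$
where $P$ ends at $v$ and $Pe$ is its extension by $e\in\mathcal E_v^+(t)$. Loads have two properties.

- **(a)** $\varphi(Pe)\le f_e$.
- **(b)** If $P$ is still live after a disturbance below $v$, then $\varphi(P)$ has not decreased, nor has $\varphi(Pe)$ for any $e\in\mathcal E_v^+$ that is still active.

On a tree, $\varphi(P)=\lambda_v$ and $\varphi(Pe)=f_e$, which gives (a). The links below $v$ affect the rest of the tree only through the failure of $v$. So $\lambda_v$ is unchanged in (b), and the claim about $\varphi(Pe)$ is (1).

For a flow-monotone policy, both properties follow by induction along the path, starting from the fixed inflow $\lambda$. For (a), $\varphi(P)\le\lambda_v$ implies $\varphi(Pe)\le f_e\le\lambda_{\tau_e}$. For (b), $G^v_e$ does not decrease when the active set shrinks or the inflow grows.

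**Lemma 1.** *Assume the hypotheses of Theorem 1. In any state at rest, let $P$ be a live path ending at $v\ne n$, and let $0\le\mu\le\varphi(P)$. Then finitely many capacity reductions below $v$, of total cost at most $S_v(\mu)$, make $P$ cease to be live.*

The function $S_v$ is always that of the original, undamaged network.

*Proof.* We use backward induction on $v$. The attack runs in rounds for as long as $P$ is live. It maintains a set $\mathcal J$ with $\mathcal E_v^+(t)\subseteq\mathcal J\subseteq\mathcal E_v^+$ and a vector $r\in\mathbb R_+^{\mathcal J}$ such that
$$r\le C,\qquad \sum_{e\in\mathcal J}r_e\le\mu\le\varphi(P),\qquad r_e\le\varphi(Pe)\ \text{ for active }e\in\mathcal J.\tag{6}$$
Initially $(\mathcal J,r)=(\mathcal E_v^+,\mathbf 0)$.

The loads $\varphi(Pe)$ of the active links sum to $\varphi(P)\ge\mu$. We can therefore raise the active coordinates of $r$, without exceeding these loads, until the coordinates in $\mathcal J$ sum to $\mu$. By (a), the resulting vector $x$ lies in $\mathcal X(\mathcal J,r,\mu)$. By (4), some $e\in\mathcal J$ satisfies
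$$S_e(x_e)\le S(\mathcal J,r,\mu)-S(\mathcal J\setminus e,x,\mu).\tag{7}$$

If $e$ is already inactive, do nothing. Otherwise, break $Pe$ in the cheaper of two ways:

- lower the capacity of $e$ to $f_e$, at cost at most $C_e-x_e$;
- if $\tau_e\ne n$, apply the induction hypothesis to $Pe$ and $x_e\le\varphi(Pe)$, at cost at most $S_{\tau_e}(x_e)$.

By (3), the round costs at most $S_e(x_e)$. If $P$ is still live, then $e$ is inactive, and (b) shows that $(\mathcal J\setminus e,x)$ satisfies (6). Start the next round with this pair.

Each round removes a link from $\mathcal J$, and $\mathcal J$ is nonempty while $P$ is live. Hence the attack ends. The bounds (7) telescope, so its total cost is at most $S(\mathcal E_v^+,\mathbf 0,\mu)=S_v(\mu)$. ∎

Apply Lemma 1 to the path of length zero, with $\mu=\lambda$. The origin fails at cost at most $S^*(\mathcal N,\lambda)$, and Proposition 1 gives Theorem 1. ∎

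### C. Proof of Theorem 2

Fix $\delta$ with $\mathcal D(\delta)<S^*(\mathcal N,\lambda)$. Let $D_e$ be the total disturbance, over all times, on $e$ and the links below $\tau_e$. Put $D(\mathcal J)=\sum_{e\in\mathcal J}D_e$. Since $\mathcal N$ is a tree,
$$D_e=\Delta_e+D(\mathcal E_{\tau_e}^+),\qquad D(\mathcal E_0^+)=\mathcal D(\delta)<S_0(\lambda).$$

**Lemma 2.** *If $v\ne n$ and $D(\mathcal E_v^+)<S_v(\mu)$, then there is a nonempty set $\mathcal J\subseteq\mathcal E_v^+$ such that $x=G^v(\mathcal J,\mu)$ satisfies $D_e<S_e(x_e)$ for all $e\in\mathcal J$.*

*Proof.* Let $r^*=G^v(\mathcal E_v^+,\mu)$. As $S_v(\mu)>0$, this vector is a maximizer for $S_v(\mu)$, and so $S(\mathcal E_v^+,r^*,\mu)=S_v(\mu)$. Thus $\mathcal J=\mathcal E_v^+$ satisfies
$$D(\mathcal J)<S(\mathcal J,r^*,\mu).$$
Take an inclusion-minimal $\mathcal J$ with this property. The right side is positive, so $\mathcal J$ and its feasible set are nonempty, and $x=G^v(\mathcal J,\mu)\ge r^*$ is a maximizer in (4). For every $e\in\mathcal J$, using (4), then (5), then minimality,
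$$
\begin{aligned}
D(\mathcal J)&<S_e(x_e)+S(\mathcal J\setminus e,x,\mu)\\
&\le S_e(x_e)+S(\mathcal J\setminus e,r^*,\mu)\\
&\le S_e(x_e)+D(\mathcal J\setminus e).
\end{aligned}
$$
Subtracting $D(\mathcal J\setminus e)$ proves the claim. ∎

We now select a subtree. First select the origin, with $\mu_0=\lambda$. At a selected node $v$, apply Lemma 2 with $\mu=\mu_v$. Select the resulting links $\mathcal J_v$, and record the values $x_e=G^v_e(\mathcal J_v,\mu_v)$. By (3), each $e\in\mathcal J_v$ satisfies
$$x_e<C_e-\Delta_e,\qquad D(\mathcal E_{\tau_e}^+)<S_{\tau_e}(x_e).\tag{8}$$
If $\tau_e\ne n$, select $\tau_e$ with $\mu_{\tau_e}=x_e$. The second inequality in (8) lets the construction continue there.

We claim that, at every time $t$, all selected nodes and links are active, and $f_e(t)\le x_e$ on the selected links.

Suppose this holds at time $t$. A selected link is not overloaded, by (8), and its head is selected or is $n$. A selected node has an active outgoing link. Hence all of them are active at time $t+1$. A selected node $v\neq0$ has only one incoming link, so $\lambda_v(t)\le\mu_v$; at the origin, equality holds. Flow monotonicity and then link monotonicity give, for $e\in\mathcal J_v$,
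$$f_e(t+1)=G^v_e\big(\mathcal E_v^+(t),\lambda_v(t)\big)\le G^v_e\big(\mathcal E_v^+(t),\mu_v\big)\le G^v_e(\mathcal J_v,\mu_v)=x_e.\tag{9}$$
At $t=0$ everything is active, and the same two inequalities, applied from the origin downward, give $f_e(0)\le x_e$. This proves the claim.

In particular the origin never fails, and Proposition 1 gives Theorem 2. ∎

**Remark 1.** This proof uses link monotonicity only in the last inequality of (9). If $|\mathcal E_v^+|\le3$, that inequality is automatic. It is trivial when $\mathcal E_v^+(t)=\mathcal J_v$. When $\mathcal E_v^+(t)=\mathcal E_v^+$, it is the constraint $x\ge r^*$ from Lemma 2. In the remaining case $\mathcal J_v=\{e\}$, and $x_e=\mu_v$ is the whole inflow. Thus [1, Theorem 2] is recovered with no added hypothesis.

## V. Conclusions and Future Work

On a tree, the maximal resilience of flow-monotone BPA routing follows from two direct uses of the recursion (4). Evaluating it at a feasible split identifies a link that the adversary can afford to remove. Evaluating it at the optimal split on a minimal set identifies links that survive, whatever the timing of the disturbance and the order of the other failures.

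On general acyclic networks, $S^*$ bounds the margin of flow-monotone policies but not that of all policies. It would be interesting to determine how far above $S^*$ the optimal margin can lie.

## Appendix: Proof of Proposition 2

Take the nodes $0,\dots,5$, the inflow $\lambda=276$, and the following nine links.

| Link | $m$ | $s$ | $c_1,c_2$ | $h$ | $b$ | $p$ | $q$ | $a$ |
|---|---|---|---|---|---|---|---|---|
| Tail → head | 0→1 | 0→4 | 1→5 | 1→2 | 2→5 | 2→3 | 3→4 | 4→5 |
| Capacity | 300 | 7 | 100 each | 300 | 100 | 300 | 300 | 24 |
| Initial flow | 275 | 1 | 86 each | 103 | 86 | 17 | 17 | 18 |

Each node splits its inflow $\mu$ among its active outgoing links in proportion to positive weights:

- at node 0, the links $(m,s)$ have weights $(275,1)$;
- at node 1, the links $(h,c_1,c_2)$ have weights $(w(\mu),86,86)$, where $w=103$ for $\mu\le275$, $w=86$ for $\mu\ge276$, and $w$ is affine in between;
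- at node 2, the links $(b,p)$ have weights $(86,17)$.

The weights do not depend on the active set, so (1) holds. The policy is continuous in $\mu$ and generates the initial flow in the table.

The link $s$ acts as a sensor. If $a$ fails, then so does $s$, and the inflow of node 1 rises by one unit. Node 1 responds by sending less flow to the weakened node 2. The possibility that failures carry useful information upstream was noted in [2]. Here it makes the inflow of a node fall while that node is under attack, whereas [1, Lemma 3] assumes a constant inflow.

### A. The margin is at least 14

Let $\mathcal D(\delta)<14$. The links $m,h,p,q$ carry at most 276 and keep a capacity above 286, so they are never overloaded. As long as $b,c_1,c_2$ are active, so are the nodes $2,1,0$ and the links $h,m$. By Proposition 1, it suffices to show that none of $b,c_1,c_2$ is ever overloaded.

Suppose that $T$ is the first time at which one of them is overloaded. Extend the initial state to negative times. By (2), for $t\le T$,
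$$(f_h,f_{c_1},f_{c_2})(t)=\begin{cases}(103,86,86)&\text{if }s\in\mathcal E(t-2),\\ (92,92,92)&\text{otherwise.}\end{cases}$$
If $p\in\mathcal E(T-1)$, then $f_b(T)=\frac{86}{103}f_h(T-1)\le86$. Otherwise, because $p$ and $q$ are never overloaded,
$$3\notin\mathcal V(T-2),\qquad q\notin\mathcal E(T-3),\qquad 4\notin\mathcal V(T-4).$$
In that case $s\notin\mathcal E(T-3)$, and so $f_b(T)=f_h(T-1)=92$.

Thus each of $b,c_1,c_2$ carries at most 92 at time $T$, and at most 86 if $s\in\mathcal E(T)$.

- If $s\in\mathcal E(T)$, the overloaded link has lost at least $100-86=14$ units of capacity.
- If $s\notin\mathcal E(T)$, it has lost at least $100-92=8$. Moreover, the first overload in the network occurred before $T$, so it was on $s$ or $a$, under the initial flows. That required another $7-1=24-18=6$ units.

Both cases contradict $\mathcal D(\delta)<14$.

### B. The BPA value is at most 55/4

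By (3) and (4),
$$S_p(y)=[24-y]^+,\qquad S_s(y)=[7-y]^+,\qquad S_b(y)=S_{c_i}(y)=[100-y]^+.$$
We also have $S_h\le S_2$, $S_m\le S_1$, and $S(\{e\},r,\mu)\le S_e(\mu)$ for every link $e$.

*Node 2.* For an inflow $y\ge24$, the value in (4) of a feasible split $(x_b,x_p)$ is at most
$$\min\big\{100-x_b,\ [24-x_p]^++[100-y]^+\big\}.$$
If $x_p\ge24$, this is at most $[100-y]^+$. If $x_p<24$, then $y<124$, and the minimum is at most the average $\frac12(124-y+[100-y]^+)$. Therefore
$$S_h(y)\le\begin{cases}112-y&\text{if }24\le y\le100,\\ 12&\text{if }100<y<124,\\ 0&\text{if }y\ge124.\end{cases}\tag{10}$$

*Node 1.* Let $269\le\mu\le276$. We first check that $S(\mathcal J,r,\mu)=0$ for every proper subset $\mathcal J$ of $\{h,c_1,c_2\}$. If $h\notin\mathcal J$, there is no feasible split. If $h\in\mathcal J$, every feasible split has $x_h\ge169$, so the term $e=h$ in (4) vanishes.

The value of a feasible split over all three links is therefore
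$$\min\{S_h(x_h),\ 100-x_{c_1},\ 100-x_{c_2}\},$$
where $x_h\ge69$. If $x_h\le100$, then by (10) the average of these three terms is at most $(312-\mu)/3$. If $x_h>100$, the first term is at most $12\le(312-\mu)/3$. Hence $S_m(\mu)\le(312-\mu)/3$.

*Node 0.* A feasible split sends some $y\in[0,7]$ along $s$. Since $S_s(276)=0$, its value is at most
$$
\begin{aligned}
\min\{S_m(276-y),\ 7-y+S_m(276)\}&\le\min\{12+y/3,\ 19-y\}\\
&\le\tfrac34(12+y/3)+\tfrac14(19-y)=\tfrac{55}{4}.
\end{aligned}
$$
Thus $S^*(\mathcal N,276)\le55/4<14\le\mathcal R(\mathcal N,276,\mathcal G)$. ∎
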